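# Learning Views by Example: A Deterministic Learner Nearly Matches the Worst-Case Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sphinx system of Barbançon and Miranker learns a conjunctive view definition by asking a user yes or no questions about examples drawn from a database. Its experiments compare the learner with an oracle that already knows the answer. We ask how close a learner can come to the oracle on an arbitrary database, when each is measured on its hardest view. The classical bounds leave a nearly quadratic gap, even for databases of polynomial size.

Suppose there are $n$ candidate predicates and $m$ distinct examples, the target is a conjunction of the predicates, and answers are truthful. We give a deterministic learner whose number of questions exceeds that of the oracle by a factor of at most $2^{O(\sqrt{\log n\,\log\log m})}\,\mathrm{polylog}(mn)$, which is $(mn)^{o(1)}$. The learner knows the database and may use exponential time. Two constructions complement this bound. With exponentially many examples, the nearly quadratic gap can be unavoidable. With polynomially many, always asking the most informative question can still incur it.

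## 1. INTRODUCTION

A user who defines a view by example pays for every question the system asks. Sphinx (Barbançon and Miranker, 2007) starts from $n$ potential selection and join predicates, and searches for the conjunction the user has in mind. Its questions must be grounded in the data. Most combinations of features are *missing* from the database, so predicates cannot be tested one at a time. Barbançon and Miranker prove convergence once all $2^n$ feature vectors have been labeled. They then compare two heuristics experimentally with an oracle, which knows the target and picks the fewest examples that establish it.

We study how far any method of sample selection can reduce the number of questions on a given database. Let $D$ be the least worst-case number of questions of a deterministic learner. There is an elementary and known lower bound. Each view has a number of near misses that must be checked separately. The largest such number, $d$, is the *degree* of the database. Every learner needs $d$ questions, and the oracle needs between $d$ and $2d$ examples for its hardest view.

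The best general upper bounds we know of in the literature are

$$D\le nd \qquad\text{and}\qquad D=O\!\left(\frac{d\cdot\min\{n,\ d\log m,\ d\log n\}}{\log d}\right), \tag{1}$$

where $m$ is the number of distinct examples and $d\ge2$. The first is due to Bshouty et al. (2017). The second follows from Moshkov (1983) and Hegedűs (1995). When $n\ge d$, neither is better than order $d^2/\log d$.

Our main result is that the lower bound is nearly exact on every database. Assuming truthful answers and a target in the search space, and counting only questions, we prove

$$d\ \le\ D\ \le\ d\cdot 2^{O(\sqrt{\log n\,\log\log m})}\cdot\mathrm{polylog}(mn).$$

In particular, $D=d^{1+o(1)}$ when $m$ and $n$ are polynomial in $d$. The learner is deterministic, so the guarantee holds against an adversary who chooses consistent answers as the questions arrive.

The learner concentrates on those candidate views for which a short continuation would settle few examples. We show that any logarithmic number of such views share an example outside a part of the database that involves few predicates. This provides a question for which both answers are useful.

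We also construct two limiting examples. The first has exponentially many rows and forces $\Omega(d^2/\log d)$ questions with $n=O(d)$. Some dependence on $m$ is therefore necessary. The second has at most $d^3$ examples, and on it the rule that splits the remaining views most evenly asks $\Omega(d^2/\log d)$ questions.

Section 2 reviews earlier work, and Section 3 gives a small example. Section 4 defines the search space and its degree. Section 5 presents the learner, and Section 6 states its guarantees. Section 7 contains the lower bounds, and Section 8 discusses what remains open. Proofs are in the Appendix. Throughout, $\log$ has base 2.

## 2. RELATED WORK

### 2.1 Sphinx and Example-Based Query Discovery

We take the model, the notion of missing examples, and the comparison with an oracle from Barbançon and Miranker (2007). Bonifati, Ciucanu and Staworko (2016) study a similar interaction for join queries. They characterize the tuples whose labels follow from earlier answers. Our inference rules are of the same kind.

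### 2.2 Teaching Dimension and Membership Queries

The questions are membership queries (Angluin, 1988), and the oracle's worst-case cost is the teaching dimension (Goldman and Kearns, 1995). The *extended* teaching dimension $e$ is the least number such that every labeling has at most $e$ labels with which at most one concept agrees. Moshkov (1983) and Hegedűs (1995) show that a class $H$ with $e\ge2$ can be learned with $O(e\log|H|/\log e)$ queries. Together with Lemmas 1 and 2 below, this gives the second bound in (1). Our result replaces the factor $\log|H|/\log e$ by one that is subpolynomial in the size of the database.

Hanneke and Yang (2015) study the star number, which is the largest extended teaching dimension over all subsets of the domain. It can be much larger than $d$. Arunachalam, Gilani and Mande (2026) study a fractional version of $e$. Dasgupta (2004) analyzes greedy splitting and shows that it can lose a factor nearly logarithmic in $|H|$. Our Theorem 3 realizes such a loss on a small database with exponentially many views.

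### 2.3 Disjunctions of Predicates and Search in Partial Orders

The closest earlier work is that of Bshouty, Drachsler-Cohen, Vechev and Yahav (2017). They learn disjunctions of arbitrary predicates, which is our problem after complementation, and prove $d\le D\le nd$. Bshouty and Makhoul (2018) apply the extended teaching dimension to the same class.

Interactive graph search (Tao et al., 2019) locates a vertex in a directed acyclic graph. Lu et al. (2022) do so with $O(d\log_{1+d}N)$ single-vertex questions, for $N$ vertices and out-degree $d$. Our views form such a graph. However, $\log N$ can be as large as $d$ or larger, and we may ask only about individual examples.

We use several standard ideas: small spanning sets for intersection-closed classes (Helmbold et al., 1990), halving (Littlestone, 1988), and the analysis of greedy set cover (Johnson, 1974). The counting step of Lemma 5 is familiar from dependent random choice (Fox and Sudakov, 2011).

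## 3. WHAT AN ANSWER REVEALS

Consider a database with four predicates and the four examples of Table 1.

| Example | Predicates violated |
|---|---|
| $x_1$ | 1, 2 |
| $x_2$ | 2, 3 |
| $x_3$ | 1, 2, 4 |
| $x_4$ | 1, 3, 4 |

Table 1 – A Small Database

If the user rejects $x_2$, the target contains predicate 2 or predicate 3. This settles no other example. If the user also accepts $x_1$, predicate 2 is cleared. The target must then contain predicate 3, so $x_4$ is negative.

Thus the reach of a negative answer depends on the positive answers already obtained. A learner can get much from every negative answer by first collecting the right positive ones, but it may then clear the predicates almost one by one. Our task is to avoid that cost.

## 4. SEARCH SPACE OF VIEWS

### 4.1 Instances and Views

**Definition:** *Instance*

An instance consists of a set of $n$ predicates and a set $X$ of $m$ examples. Each example $x$ comes with the set $A(x)$ of predicates it violates. For $S\subseteq X$, write $A(S)=\bigcup_{x\in S}A(x)$.

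For Sphinx, $X$ consists of the distinct feature vectors that occur in the database, other than the all-ones vector of the initial example. Conversely, every instance with distinct nonempty sets $A(x)$ arises in this way. Use one table with $n$ binary columns, and add an all-ones row as the initial example.

**Definition:** *View, Closure*

A set $Z$ of predicates defines the view $V(Z)=\{x: A(x)\cap Z=\emptyset\}$. The closure of $S\subseteq X$ is $\mathrm{cl}(S)=\{x:A(x)\subseteq A(S)\}$.

Views are exactly the sets equal to their closures, and an intersection of views is a view.

The learner knows the instance but not the target view $U$. A question names an example $x$ and is answered by whether $x\in U$. As in the formal analysis of Sphinx, a label therefore depends only on the feature vector. The learner must determine $U$. It can then output the conjunction of all predicates outside $A(U)$.

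**Definition:** *Refutation*

Let $C$ be a set of predicates. An example $c$ refutes an example $j$ over $C$ if $A(c)\subseteq A(j)\cup C$.

Suppose $C\subseteq A(U)$. Then every example with $A(x)\subseteq C$ is positive. Every example $j$ refuted over $C$ by a negative example $c$ is negative, since $j\in U$ would give $A(c)\subseteq A(U)$. These are our only inference rules.

### 4.2 The Degree

**Definition:** *Residual, Frontier, Degree*

Let $V$ be a view. The residual of an example $x\notin V$ is the nonempty set $A(x)\setminus A(V)$. A frontier of $V$ contains one example for each inclusion-minimal residual. Its size is the degree of $V$. The degree $d$ of the instance is the largest degree of a view.

We assume $d\ge1$, since otherwise there is only one view. By definition, every example outside $V$ is refuted over $A(V)$ by a member of the frontier.

Lemma 1 interprets the degree and shows that it bounds the number of views.

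**Lemma 1:**

- (a) The degree of $V$ is the number of minimal views properly containing $V$.
- (b) Every $S\subseteq X$ has a subset $S'$ with $|S'|\le d$ and $A(S')=A(S)$.
- (c) There are at most $(\min\{m,n\}+1)^d$ views.

Lemma 2 identifies $d$ with the cost of the oracle, up to a factor of two. These two lemmas are essentially known, and we prove them for completeness.

**Lemma 2:**

The teaching dimension and the extended teaching dimension both lie between $d$ and $2d$. Moreover, $D\ge d$.

### 4.3 Sub-instances

**Definition:** *Sub-instance*

For views $K\subseteq B$, the sub-instance $[K,B]$ has example set $B$. Its predicates are those outside $A(K)$, and its violation sets are $A(x)\setminus A(K)$.

Lemma 3 allows the learner to recurse without increasing the degree.

**Lemma 3:**

The views of $[K,B]$ are the views $V$ of the original instance with $K\subseteq V\subseteq B$. Its degree is at most $d$.

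## 5. SAMPLE SELECTION

### 5.1 Making Negative Answers Count

A simple learner makes good use of negative answers but allows up to $n$ positive ones.

**Lemma 4:**

A deterministic polynomial-time learner determines the target with at most $n+d\ln m+1$ questions.

The remaining case is $n\gg d$, in which the oracle needs far fewer examples than there are predicates.

### 5.2 Stubborn Views

Put $r=\lceil\log(m+1)\rceil$. Let $J$ be a nonempty set of examples whose labels are still wanted. Let $B$ be a view whose labels the learner intends to obtain by recursion.

**Definition:** *Tractable, Stubborn*

A view $W$ is tractable for $(J,B)$ if there is a set $N\subseteq X\setminus W$, with $|N|\le d$, such that at least $|J|/r$ members of $J$ meet one of these conditions:

- they lie in $B$;
- they are refuted over $A(W\cap B)$ by a member of $N$.

Otherwise $W$ is stubborn for $(J,B)$.

A tractable view remains tractable when $B$ grows. The learner will first eliminate the stubborn views, ignoring all others however numerous they are.

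### 5.3 The Learning Procedure

Fix a real number $R\ge1$. In recursive calls, $n,m,d,r$ retain their values from the original instance.

**Procedure 5.3.1 (Learn at Depth $\ell$)**

The input is an instance with $|A(X)|\le dR^\ell$, where $\ell\ge1$.

Start with the set of cleared predicates $C=\emptyset$ and with $J=X$. Whenever an example $x$ is found to be positive, add $A(x)$ to $C$. Call $x$ *light* if $|A(x)\setminus C|<R^{\ell-1}$.

While $J\neq\emptyset$, put $J_0=J$ and perform the following *phase*. Ties are broken by a fixed order.

*Step 1. Eliminate the stubborn views.*

- Let $B$ be the closure of the set of light examples.
- Let $\mathcal F$ be the family of views that are stubborn for $(J_0,B)$ and agree with all answers obtained in Step 1 of this phase.
- If $\mathcal F$ is empty, go to Step 2.
- Otherwise, ask an example outside $B$ that lies in at least half of the members of $\mathcal F$. Repeat Step 1.

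*Step 2. Learn the labels of $B$.*

- Let $K=\{x:A(x)\subseteq C\}$.
- If $\ell=1$, then $B=K$ and all its members are positive. Otherwise, obtain their labels by learning $[K,B]$ at depth $\ell-1$.
- Record these labels, update $C$, and remove $B$ from $J$. Put $C_0=C$.

*Step 3. Collect refutations.*

- For each example $c$, let $\mathrm{Ref}(c)$ be the set of current members of $J$ that $c$ refutes over $C_0$.
- Let $\Pi$ be the set of examples $c$ with $A(c)\not\subseteq C$ and $|\mathrm{Ref}(c)|\ge |J_0|/(2rd)$. If $\Pi$ is empty, end the phase.
- Otherwise, ask an example $c\in\Pi$ that maximizes $|A(c)\setminus C|$. If it is negative, record the members of $\mathrm{Ref}(c)$ as negative and remove them from $J$. Repeat Step 3.

## 6. CORRECTNESS

### 6.1 Existence of a Useful Question

Lemma 5 is the central step. It says that Step 1 can always find its question. A negative answer then halves $\mathcal F$, while a positive answer clears many predicates.

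**Lemma 5:**

Consider an instance with at most $m$ examples and degree at most $d$. Let $\mathcal F$ be a nonempty family of views that are stubborn for $(J,B)$. Then some example outside $B$ lies in at least half of the members of $\mathcal F$.

### 6.2 Progress and Cost of a Phase

Lemma 6 accounts for all questions asked outside the recursive calls.

**Lemma 6:**

Procedure 5.3.1 terminates and records every label correctly. In each call:

- (a) Step 1 receives at most $dR$ positive answers over all phases together.
- (b) In each phase, all other questions of Steps 1 and 3 number at most $d(3r+\ln n+2)$.
- (c) There are at most $2r^2$ phases.

### 6.3 Total Number of Questions

Theorem 1 combines these estimates. Greater depth lowers the cost of positive answers but increases the number of calls.

**Theorem 1:**

Consider any instance with $n$ predicates, $m$ examples and degree $d\ge1$. Put

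$$r=\lceil\log(m+1)\rceil,\qquad P=2r^2,\qquad \lambda=\max\{2,n/d\}.$$

For every integer $\ell\ge1$,

$$d\ \le\ D\ \le\ 2d\,P^{\ell-1}\Big(\lambda^{1/\ell}+P(3r+\ln n+2)\Big).$$

In particular, with $g=2^{\sqrt{\log\lambda\,\log P}}$,

$$D\ \le\ 2d\,g\,\big(g+P(3r+\ln n+2)\big).$$

Thus $D/d\le(mn)^{o(1)}$, uniformly over all instances. If $m$ and $n$ are bounded by a fixed power of $d$, then $D\le d\cdot2^{O(\sqrt{\log d\,\log\log d})}$.

## 7. LIMITS OF SAMPLE SELECTION

### 7.1 Dependence on the Number of Examples

Theorem 2 shows that a logarithmic factor is necessary. It also shows that no bound of the form $O(dn^{1-\varepsilon})$, with $\varepsilon>0$, holds independently of $m$.

**Theorem 2:**

- (a) For all integers $d,h\ge1$, there is an instance of degree $d$ with $m=n=dh$ and $D\ge d\log(1+m/d)$.
- (b) Let $u\ge1$ and $T$ be integers with $1\le T\le w/u$, where $w=\binom{2u}{u}$. There is an instance with $n=2uT$, $m\le2^n$ and $w\le d\le2w$ such that

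$$D\ \ge\ T(w-1)\ \ge\ \frac{dn}{8\log d}.$$

Taking $T=\lfloor w/u\rfloor$ in (b) gives $n=\Theta(d)$ and $D=\Omega(d^2/\log d)$. The second bound in (1) is therefore tight on some databases with exponentially many examples.

### 7.2 Maximizing Information Gain

One motivation for active learning in Sphinx is to obtain as much information as possible from each answer. Consider the exact form of this principle under a uniform prior on views.

**Definition:** *Even-Split Rule*

The score of an example is the smaller of two numbers: how many remaining views contain it, and how many do not. The even-split rule always asks an example of maximum score.

Theorem 3 shows that this rule cannot replace Procedure 5.3.1. It makes no claim about the particular catalog heuristics implemented in Sphinx.

**Theorem 3:**

For every $w=2^k$ with integer $k\ge2$, there is an instance with $d=w+1$ and $n\le m\le d^3$ on which, for some target, the even-split rule asks at least

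$$(w-1)\left\lfloor \frac{w}{k+2}\right\rfloor=\Omega(d^2/\log d)$$

questions, however it breaks ties.

## 8. DISCUSSION

### 8.1 Scope of the Result

Theorem 1 places no condition on the predicates or on dependencies in the data. It applies to any finite intersection-closed class containing the full domain, with $n$ the size of a family that generates the class under intersection.

It bounds questions only. Step 1 examines all views and may take exponential time. The bound is also asymptotic: at the sizes in the Sphinx experiments, Lemma 4 gives the better guarantee.

The comparison is between worst cases on the same database, and it cannot be made target by target. Take $w\ge3$ predicates and $w$ examples, the $i$th violating every predicate except the $i$th. Two labels establish any view consisting of a single example, but finding that example can take $w-1$ questions.

### 8.2 The Remaining Gap

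For $m$ and $n$ polynomial in $d$, the worst ratio $D/d$ lies between $\Omega(\log d)$ and $2^{O(\sqrt{\log d\log\log d})}$. We have not closed this gap. In particular, we do not know whether $D=O(d\log m)$ always holds.

## 9. CONCLUSION

When only questions are counted, the degree of a database determines how far deterministic sample selection can be improved, up to a factor subpolynomial in the size of the instance. The nearly quadratic classical bound is attained on some very large databases, and by even splitting on some small ones. On small databases it can always be avoided, by directing questions at the views that would otherwise stall the learner.

## Appendix

### Lemma 1

**Proof:**

(a) For a minimal residual $\rho$ of $V$, put $V_\rho=\{x:A(x)\subseteq A(V)\cup\rho\}$. This is a view. It consists of $V$ and the examples whose residual is exactly $\rho$. Hence the sets $V_\rho\setminus V$ are nonempty and pairwise disjoint.

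A view that contains $V$ and some $x\notin V$ contains $V_\rho$ for every minimal $\rho$ inside the residual of $x$. So the $V_\rho$ are exactly the minimal views properly containing $V$.

(b) We first prove a claim. Suppose examples $x_1,\dots,x_t$ and predicates $p_1,\dots,p_t$ satisfy $p_i\in A(x_j)$ exactly when $i=j$. Then $t\le d$.

Put $Z=\{p_1,\dots,p_t\}$ and $V=V(Z)$. Since $Z\cap A(V)=\emptyset$, every residual of $V$ meets $Z$. The residual of $x_i$ meets $Z$ exactly in $\{p_i\}$, and so does any minimal residual inside it. Thus $V$ has at least $t$ minimal residuals, which proves the claim.

Now take an inclusion-minimal $S'\subseteq S$ with $A(S')=A(S)$. Each member of $S'$ violates a predicate that no other member violates. The claim gives $|S'|\le d$.

(c) By (b), every view is the closure of at most $d$ examples, so there are at most $(m+1)^d$ views.

Let $Z$ be an inclusion-minimal set defining a given view. For each $p\in Z$, some example violates $p$ and no other member of $Z$. The claim gives $|Z|\le d$, so there are at most $(n+1)^d$ views. ■

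### Lemma 2

**Proof:**

A set of labels distinguishing $V$ from all other views must include an example from each of the disjoint sets $V_\rho\setminus V$. For a view of degree $d$, this requires $d$ labels. The answers received by a correct learner form such a set. This proves all the lower bounds.

For the upper bounds, consider any labeling, and let $S$ be its set of positive examples. Choose $S'$ as in Lemma 1(b).

- If $S$ is a view, take $S'$ and a frontier of $S$. These at most $2d$ labels determine all others by the inference rules.
- Otherwise, take $S'$ and an example of $\mathrm{cl}(S)\setminus S$. No view agrees with these labels, and there are at most $d+1\le2d$ of them. ■

### Lemma 3

**Proof:**

A view of $[K,B]$ has the form $V(Z)\cap B$ with $Z\cap A(K)=\emptyset$. This is a view between $K$ and $B$. Conversely, any view $V$ between them is obtained by taking for $Z$ all predicates outside $A(V)$.

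Fix such a view $V$. Since $A(K)\subseteq A(V)$, an example $x\in B\setminus V$ has the same residual in both instances. If the residual of some $y\in X\setminus V$ is contained in that of $x$, then $A(y)\subseteq A(B)$, so $y\in B$. Hence every residual that is minimal in the sub-instance is minimal in the original instance. ■

### Lemma 4

**Proof:**

Let $C$ be the union of the violation sets of the examples answered positively, and let $K=\{x:A(x)\subseteq C\}$. Then $K\subseteq U$ is a view with $A(K)=C$. Let $J$ be the set of examples outside $K$ not yet recorded as negative.

While $J\ne\emptyset$, ask an example $c\notin K$ that refutes the most members of $J$ over $C$. A frontier of $K$ refutes all of $J$, so $c$ refutes at least $|J|/d$ members.

A positive answer enlarges $C$, which can happen at most $n$ times. After a negative answer, record the refuted examples as negative. This multiplies $|J|$ by at most $1-1/d\le \exp(-1/d)$. Since $|J|\ge1$ before every question, there are at most $d\ln m+1$ negative answers. ■

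### Lemma 5

**Proof:**

We first show that any $W_1,\dots,W_r\in\mathcal F$, not necessarily distinct, have a common example outside $B$.

Suppose instead that $W=W_1\cap\dots\cap W_r$ is contained in $B$. The set $W$ is a view. Let $N$ be a frontier of $W$, and put $N_i=N\setminus W_i$. Then $|N_i|\le d$. Since $N$ is disjoint from $W$, we have $N=N_1\cup\dots\cup N_r$.

Let $J_i$ consist of the members of $J$ that lie in $B$ or are refuted over $A(W_i\cap B)$ by a member of $N_i$. Take any $j\in J$.

- If $j\in W$, then $j\in B$, so $j$ lies in every $J_i$.
- If $j\notin W$, some $c\in N$ refutes $j$ over $A(W)$. Choose $i$ with $c\in N_i$. Since $W\subseteq W_i\cap B$, we get $j\in J_i$.

Thus the sets $J_i$ cover $J$, and one of them has at least $|J|/r$ members. The corresponding $W_i$ is tractable, a contradiction.

Now draw $W_1,\dots,W_r$ independently and uniformly from $\mathcal F$. Let $f(x)$ be the fraction of $\mathcal F$ containing $x$. The number of common examples outside $B$ is always at least one. Taking expectations,

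$$1\le\sum_{x\notin B}f(x)^r .$$

If every $f(x)$ in the sum were below $1/2$, the sum would be at most $m2^{-r}<1$. ■

### Lemma 6

**Proof:**

We use induction on $\ell$. By Lemma 3, every call has at most $m$ examples and degree at most $d$. Let $U$ be the target of the call. Throughout the call, $C$ only grows, and $C=A(S)$ for some $S\subseteq U$.

*Step 1.* Lemma 5 supplies each question. The example asked is outside $B$, so it is not light. A positive answer therefore adds at least $R^{\ell-1}$ predicates to $C$. As $|A(X)|\le dR^\ell$, this happens at most $dR$ times in the call, proving (a).

As $C$ grows, the set of light examples grows, and so does $B$. Tractable views stay tractable, so $\mathcal F$ only shrinks within a phase. Initially $|\mathcal F|\le(m+1)^d\le2^{rd}$. Each negative answer removes at least half of $\mathcal F$, so there are at most $rd+1$ negative answers.

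The target agrees with every answer. When $\mathcal F$ becomes empty, $U$ is therefore tractable for $(J_0,B)$. Fix a set $N$ witnessing this.

*Step 2.* The set $K$ is a view, $A(K)=C$, and $K\subseteq U$. Its members are light, so $K\subseteq B$. If $\ell=1$, the light examples are exactly the members of $K$, and $B=K$.

Suppose $\ell>1$. By Lemma 1(b), $A(B)$ is the union of the violation sets of at most $d$ light examples. Hence

$$|A(B)\setminus A(K)|\le dR^{\ell-1},$$

as the recursive call requires. By Lemma 3, $U\cap B$ is a view of $[K,B]$, and by induction the call finds it.

In both cases, $C_0=A(U\cap B)$.

*Step 3.* The recorded labels are correct by the inference rules. The set $C_0$ is fixed, $J$ shrinks and $C$ grows, so $\Pi$ only shrinks. Each negative answer removes at least $|J_0|/(2rd)$ members of $J$. There are thus at most $2rd$ negative answers.

Put $\Phi=|A(\Pi)\setminus C|$. This quantity never increases, starts at most at $n$, and is at least 1 before each question. Lemma 1(b), applied to $\Pi$, shows that the example asked satisfies $|A(c)\setminus C|\ge\Phi/d$. A positive answer multiplies $\Phi$ by at most $1-1/d$. There are thus at most $d\ln n+1$ positive answers.

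Adding the three counts proves (b):

$$(rd+1)+2rd+(d\ln n+1)\le d(3r+\ln n+2).$$

*Progress.* At least $|J_0|/r$ members of $J_0$ lie in $B$ or are refuted over $C_0$ by a member of $N$. Those in $B$ were removed in Step 2.

Every $c\in N$ is negative, so $A(c)\not\subseteq C$ at all times. Since $\Pi$ is empty at the end of the phase, each such $c$ then has $|\mathrm{Ref}(c)|<|J_0|/(2rd)$. At most $|J_0|/(2r)$ of the examples refuted by $N$ can therefore remain. Consequently

$$|J|\le\Big(1-\frac1{2r}\Big)|J_0|.$$

After $2r^2$ phases, $|J|\le m\exp(-r)<1$. This proves (c) and termination. ■

### Theorem 1

**Proof:**

The lower bound is part of Lemma 2. For the upper bound take $R=\lambda^{1/\ell}$, so that $n\le dR^\ell$.

Let $Q(i)$ be the largest number of questions in a call at depth $i$, including its recursive calls, and let $Q(0)=0$. Put $E=d(3r+\ln n+2)$. Lemma 6 gives

$$Q(i)\le dR+P\big(E+Q(i-1)\big).$$

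Since $P\ge2$,

$$Q(\ell)\le(dR+PE)(1+P+\dots+P^{\ell-1})\le2P^{\ell-1}(dR+PE).$$

This is the first upper bound. For the second, take $\ell=\lceil\sqrt{\log\lambda/\log P}\,\rceil$. Then $P^{\ell-1}\le g$ and $\lambda^{1/\ell}\le g$. ■

### Theorem 2

**Proof:**

(a) Index both examples and predicates by pairs $(i,t)$, with $1\le i\le d$ and $1\le t\le h$. Example $(i,t)$ violates predicates $(i,1),\dots,(i,t)$.

A view chooses an initial segment in each of $d$ chains. The degree is $d$, and there are $(h+1)^d$ views. Distinguishing them takes at least $d\log(h+1)$ binary answers.

(b) A *letter* is a $u$-element subset of $\{1,\dots,2u\}$, so there are $w$ letters. The examples are the nonempty words of length at most $T$. The predicates are the pairs $(t,i)$ with $1\le t\le T$ and $1\le i\le2u$. A word violates $(t,i)$ when it has a $t$th letter and that letter contains $i$. Distinct words have distinct violation sets, so $m\le2^n$.

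*The degree.* The empty view has $w$ minimal residuals, so $d\ge w$.

Let $V$ be a view whose longest word has length $s$, with $s=0$ if $V$ is empty. Put $C_t=\{i:(t,i)\in A(V)\}$. Then $|C_t|\ge u$ for $t\le s$, and $C_t=\emptyset$ for $t>s$. The following sets are residuals of $V$:

- $\{(t,i)\}$, for $t\le s$ and $i\notin C_t$. Take letters inside $C_1,\dots,C_{t-1}$, followed by a letter consisting of $i$ and $u-1$ members of $C_t$.
- $\{s+1\}\times a$, for each letter $a$, provided $s<T$. Take letters inside $C_1,\dots,C_s$, followed by $a$.

Every residual contains one of these. Hence $d\le uT+w\le2w$.

*The adversary.* The nonempty prefixes of a word of length $T$ form a view, since no letter contains another. The adversary keeps a fixed prefix, initially empty, and a set of possible next letters, initially all $w$.

- A question that is a prefix of the fixed prefix is answered yes.
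- A question that disagrees with the fixed prefix at some position is answered no.
- A question that properly extends the fixed prefix is answered no, and its next letter is deleted from the set.

When one letter remains, the adversary appends it to the prefix and restores all $w$ letters for the next position.

All answers agree with every word of length $T$ that continues the fixed prefix with a possible letter. While the prefix is shorter than $T$, at least two such words remain. Each question deletes at most one letter, so $D\ge T(w-1)$.

Finally, $\log d\ge\log w\ge u$ gives $T\ge n/(2\log d)$, and $w-1\ge w/2\ge d/4$. ■

### Theorem 3

**Proof:**

Put $s=k+2$, $T=1+\lfloor w/s\rfloor$ and $h_t=(T-t)s$. Then $T\ge2$ and $h_t\le w$.

*The instance.* Level $t$, for $1\le t\le T$, has $w$ examples called *teeth*. Each of these has $h_t$ further examples of its own, called *leaves*. For $t\ge2$, level $t$ also has an example $z_t$. Put $S_t=\{z_2,\dots,z_t\}$, with $S_1=\emptyset$.

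For a tooth $x$ of level $t$, let $M_x$ consist of $S_t$, $x$ and the leaves of $x$. Introduce a predicate that holds exactly on $M_x$. For each leaf $y$ of $x$, introduce a predicate that holds exactly on $M_x\setminus\{y\}$. Taking intersections, the views are:

- the set $X$;
- the sets $S_t$;
- the sets $S_t\cup\{x\}\cup Y$, where $x$ is a tooth of level $t$ and $Y$ is any set of its leaves.

By Lemma 1(a), $S_t$ has degree $w+1$ for $t<T$, and $S_T$ has degree $w$. Views of the third kind have degree at most $\max\{h_t,1\}$. Thus $d=w+1$, and $n\le m\le T(1+w+w^2)\le d^3$.

*The questions.* Take the target $S_T$, and fix $t<T$. Consider the first question that concerns either a level above $t$, or a leaf of a level-$t$ tooth not yet asked. Such a question exists, because $S_T$ must be distinguished from $S_T\cup\{x\}$ for each tooth $x$ of level $T$.

Suppose that two teeth of level $t$ are still unasked at that moment. All $2^{h_t}$ views of each unasked level-$t$ tooth agree with the earlier answers, and so does $S_T$. Let $\eta$ be 1 if the view $X$ remains, and 0 otherwise.

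An unasked level-$t$ tooth lies in $2^{h_t}+\eta$ remaining views and is absent from at least $2^{h_t}+1$. Its score is therefore $2^{h_t}+\eta$. Each of its leaves lies in only $2^{h_t-1}+\eta$ remaining views. Since $2w=2^{s-1}$, an example of a higher level lies in at most

$$\eta+\sum_{t'>t}\big(1+w2^{h_{t'}}\big)\ \le\ \eta+\sum_{t'>t}2^{h_{t'}+s-1}\ <\ \eta+2^{h_t}$$

remaining views. The last inequality holds because the terms are distinct powers of two, each at most $2^{h_t-1}$.

The question under consideration thus does not have maximum score, a contradiction. So at least $w-1$ teeth are asked at each of the first $T-1$ levels. ■
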